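# Isotropy in Bayes-Optimal Sparse PCA: Exact for Stable Fixed Points, Wrong by up to a Factor of the Rank for Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase diagram of rank-$r$ sparse PCA was computed by Lesieur, Krzakala and Zdeborová under the assumption that a rotationally invariant prior gives an overlap matrix proportional to the identity. We determine how far this assumption holds. In the Bayes-optimal setting, for any prior with a finite fourth moment, every linearly stable fixed point of the state evolution is invariant under the connected symmetry group of the prior. With a mismatched prior this can fail. We then study the barrier of the Bethe potential around the uninformative fixed point. For rotationally invariant priors with a finite fourth moment, the scalar computation overestimates it by at most a factor $r$, and this factor is sharp. For the Gauss-Bernoulli prior with small density $\rho$ and noise $\Delta=\rho^{1+a}$, $0<a<1$, the lowest exit is through a rank-one saddle, and the barrier does not depend on $r$. In the same regime, an algorithm recovers the signal in exponential time with rate at most four times the true barrier.

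## I. Introduction

Consider the observation
$$Y=\frac{1}{\sqrt N}X^\top X+W. \tag{1}$$
The $N$ columns $x_i\in\mathbb R^r$ of $X$ are independent with law $P_0$. The matrix $W$ is symmetric, with independent $\mathcal N(0,\Delta)$ entries on and above the diagonal. The parameters $r$, $P_0$ and $\Delta$ stay fixed as $N\to\infty$. Our main example is the Gauss-Bernoulli prior
$$P_0=(1-\rho)\,\delta_0+\rho\,\mathcal N(0,I_r). \tag{2}$$

Lesieur, Krzakala and Zdeborová [1] derived the state evolution of approximate message passing (AMP) for (1), together with its Bethe potential. Both involve an $r\times r$ overlap matrix $Q$. For rotationally invariant priors they assumed $Q=qI$. With this assumption they found, for (2) at large rank, a hard phase $\rho^2<\Delta<\rho$ in which AMP is trapped at $Q=0$.

Symmetry shows that a scalar $Q$ stays scalar. It does not exclude non-scalar phases, or a cheaper way out of the trap. We therefore ask two questions. (Q1) Can the scalar reduction miss a stable fixed point? (Q2) By how much can it misjudge the barrier around $Q=0$?

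For Bayes-optimal inference with a finite fourth moment, the answer to (Q1) is no (Theorem 1). With a mismatched prior the answer is yes (Theorem 2). In the setting of Theorem 1, the answer to (Q2) is a factor of at most $r$ (Theorem 3). The prior (2) itself attains this factor as $\rho\to0$ with $\Delta=\rho^{1+a}$, $0<a<1$ (Theorem 4). In that regime a single component appears first, and an algorithm can exploit this at finite $N$ (Theorem 5).

### A. Motivation and background

Lelarge and Miolane [2] proved the formula for the mutual information of (1) at every fixed rank. It is an optimization over all positive semidefinite matrices, so the scalar formulas of [1] need a further argument. Barbier, Ko and Rahman [3] gave a reduction to rank one for a class of priors with i.i.d. coordinates, which excludes (2) for $\rho<1$. For synchronization over compact groups, a scalar state evolution appears in [4], while the rigorous formula of [5] is matrix-valued. Theorem 1 covers all connected symmetry groups and all noise levels. It also covers metastable fixed points, about which a statement on the global optimum says nothing.

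The principle behind Theorem 1 comes from monotone dynamical systems, where stable equilibria inherit connected symmetries; see Mierczyński and Poláčik [6] and Ogiwara and Matano [7]. The state evolution need not be strongly monotone, as the Gaussian prior shows. We therefore give a direct argument of Perron-Frobenius type. Theorem 3 uses the lattice argument for submodular functions due to Topkis [8].

Question (Q2) is motivated by the cost of the hard phase. At rank one, with a subgaussian prior and a strictly stable AMP fixed point, polynomials of degree $o(N)$ do not beat AMP [9]. This suggests a cost exponential in $N$, and the barrier of the potential is a natural first guess for the rate. We show that the scalar version of this guess can be too large by an unbounded factor. We do not identify the barrier with the escape rate of a Gibbs sampler, which involves glassy states [10]. Our algorithm enumerates seeds, an idea taken from [11], [12].

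## II. From state evolution to the barrier

### A. State evolution

Matrix norms and inner products are Frobenius. We write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. Throughout, $\mathbb E|x|^4<\infty$ and $\Sigma=\mathbb E[xx^\top]$, where $x\sim P_0$.

Suppose AMP uses a prior $P$. Let $f(A,h)$ be the mean of the law proportional to $P(dx)\,e^{h^\top x-x^\top Ax/2}$. The state evolution of [1] is
$$Q^{t+1}=\mathbb E[ff^\top],\qquad M^{t+1}=\mathbb E[fx^\top],\qquad f=f\Big(\frac{Q^t}{\Delta},\ \frac{M^tx}{\Delta}+\Big(\frac{Q^t}{\Delta}\Big)^{1/2}z\Big), \tag{3}$$
where $z\sim\mathcal N(0,I_r)$ is independent of $x$.

Except in Section III-B we take the Bayes-optimal setting $P=P_0$, $M^t=Q^t$, and use the variable $S=Q/\Delta\succeq0$. Define
$$u=S^{1/2}x+z,\qquad C=\mathrm{Cov}(x\mid u),\qquad F(S)=\Sigma-\mathbb E\,C.$$
Let $\psi(S)$ be the relative entropy of the law of $u$ with respect to $\mathcal N(0,I_r)$. The recursion and its potential are
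$$S^{t+1}=\mathcal T(S^t)=\frac{F(S^t)}{\Delta},\qquad \mathcal E(S)=\frac\Delta4\|S\|^2-\psi(S). \tag{4}$$
Thus $\mathcal E$ is minus the Bethe log-likelihood of [1]. The theorem of [2] states that, for priors with a finite second moment,
$$\lim_{N\to\infty}\frac1N I(X;Y)=\frac{\|\Sigma\|^2}{4\Delta}+\min_{S\succeq0}\mathcal E(S). \tag{5}$$

### B. Linearization and symmetry

The gradient and Hessian formulas for the vector Gaussian channel [13], [14] read
$$\nabla\psi=\tfrac12F,\qquad D\mathcal T(S)[H]=\mathcal L_SH:=\frac1\Delta\,\mathbb E[CHC]. \tag{6}$$
They extend to singular $S$ by continuity. Indeed, $C$ is continuous in $S$ at fixed $(x,z)$, and $\|C\|^2\le\mathbb E[|x|^4\mid u]$ is uniformly integrable.

The operator $\mathcal L_S$ acts on symmetric matrices. It is self-adjoint, has nonnegative eigenvalues, and preserves the order $\succeq$. We call a fixed point $S$ *stable* if no eigenvalue of $\mathcal L_S$ exceeds one. Marginal fixed points count as stable.

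Split $H=H_+-H_-$ into its positive and negative parts, and put $|H|=H_++H_-$. Order preservation gives
$$\langle |H|,\mathcal L_S|H|\rangle-\langle H,\mathcal L_SH\rangle=4\langle H_+,\mathcal L_SH_-\rangle\ge0. \tag{7}$$
By (6), $\psi$ is convex. Bounding it below by its tangent at $S$ gives
$$\mathcal E(S')\le\mathcal E(S)+\frac\Delta4\Big(\|S'-\mathcal T(S)\|^2-\|S-\mathcal T(S)\|^2\Big). \tag{8}$$

Let $\mathcal G$ be the identity component of the group of orthogonal matrices that preserve $P_0$. For $O\in\mathcal G$ we have $\mathcal T(OSO^\top)=O\mathcal T(S)O^\top$. Differentiating along $O=e^{\theta J}$, with $J$ in the Lie algebra of $\mathcal G$, gives
$$\mathcal L_S[J,S]=[J,\mathcal T(S)],\qquad [J,\Sigma]=0. \tag{9}$$
We call $P_0$ rotationally invariant if every orthogonal matrix preserves it.

### C. The barrier

For a rotationally invariant prior, $S=0$ is a fixed point and $\mathcal E(0)=0$. Suppose $\min\mathcal E<0$. An *escape path* is a continuous path in $\{S\succeq0\}$ from $0$ to a point where $\mathcal E<0$. Its height is the maximum of $\mathcal E$ along it.

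The barrier $B$ is the infimum of the heights of all escape paths. The scalar barrier $B^{\rm iso}$ is the infimum over paths of multiples of the identity.

By (8), $\mathcal E\le\mathcal E(S)$ on the segment from $S$ to $\mathcal T(S)$. So when $B>0$, the state evolution never leaves the component of $\{\mathcal E<B\}$ that contains $0$.

## III. Analysis of the fixed points

### A. Stable fixed points

**Theorem 1.** *Consider the Bayes-optimal recursion (4), with $\mathbb E|x|^4<\infty$ and any $\Delta>0$.*

*(i) Every stable fixed point commutes with $\mathcal G$. Every local minimizer of $\mathcal E$ on $\{S\succeq0\}$ is a stable fixed point.*

*(ii) If $S^0\succeq0$ is random and has a density, the distance from $S^t$ to the matrices commuting with $\mathcal G$ tends to zero in probability.*

*(iii) If $P_0$ is rotationally invariant, then at any non-scalar fixed point $Q=\Delta S$ the operator $\mathcal L_S$ has an eigenvalue at least*
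$$1+\frac{(\lambda_{\max}(Q)-\lambda_{\min}(Q))^2}{2\Delta}.$$

When $\mathcal G$ acts irreducibly, a symmetric matrix commuting with it is scalar. Then all minimizers in (5) and all metastable branches are scalar. This applies to (2) for every $\rho$, $r$ and $\Delta$.

The idea is that a broken symmetry produces an eigenvector of $\mathcal L_S$ with eigenvalue one. That eigenvector is an indefinite matrix, and this prevents it from being the leading one.

**Lemma 1.** *Let $S$ be a fixed point, let $J$ be in the Lie algebra of $\mathcal G$, and suppose $H=[J,S]\ne0$. Then $|H|$ has a nonzero component in an eigenspace of $\mathcal L_S$ with eigenvalue greater than one.*

*Proof.* By (9), $\mathcal L_SH=H$. By (7), the Rayleigh quotient of $|H|$ is at least one. If the conclusion fails, then $\mathcal L_S|H|=|H|$, and hence $\mathcal L_SH_+=H_+$.

Let $\Pi$ be the orthogonal projector onto the range of $H_+$. Then
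$$0=\Delta\,\mathrm{Tr}\big((I-\Pi)\mathcal L_SH_+\big)=\mathbb E\,\big\|(I-\Pi)CH_+^{1/2}\big\|^2 .$$
So the symmetric matrix $C$ commutes with $\Pi$ almost surely. The same holds for its mean $\bar C=\Sigma-\Delta S$. Since $[J,\Sigma]=0$, we have $\Delta H=-[J,\bar C]$, and therefore
$$\Delta\,\mathrm{Tr}\,H_+=\Delta\,\mathrm{Tr}(\Pi H)=-\mathrm{Tr}\big(J[\bar C,\Pi]\big)=0 .$$
A commutator has trace zero, so $\mathrm{Tr}\,H_-=0$ as well. This gives $H=0$, a contradiction. ∎

*Proof of (i).* By Lemma 1, a stable fixed point commutes with the Lie algebra of $\mathcal G$. It therefore commutes with the connected group $\mathcal G$.

Let $S$ be a local minimizer and put $V=S-\mathcal T(S)=(2/\Delta)\nabla\mathcal E(S)$. First-order optimality on the cone gives $V\succeq0$ and $\langle V,S\rangle=0$. Hence $\|V\|^2=-\langle V,\mathcal T(S)\rangle\le0$, so $S$ is a fixed point. Second-order optimality gives $\langle H,\mathcal L_SH\rangle\le\|H\|^2$ for $H\succeq0$. By (7), this extends to all symmetric $H$.

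*Proof of (ii).* Condition on the traceless part of $S^0$. It then suffices to take $S^0=S_b+\tau I$ with $S_b\succeq0$ fixed and $\tau$ in a bounded interval $[0,\tau_1]$. For each $J$ in the Lie algebra, we must show that $H^t=[J,S^t]\to0$ in Lebesgue measure.

For $t\ge1$ we have $0\preceq S^t\preceq\Sigma/\Delta$. By (8), $\sum_t\|S^{t+1}-S^t\|^2<\infty$ for each $\tau$. So every accumulation point of a trajectory is a fixed point.

Put $D^t=\partial S^t/\partial\tau$, and scale $J$ so that $\pm H^0\preceq I=D^0$. By (6) and (9), both $D^t$ and $H^t$ are updated by applying $\mathcal L_{S^t}$. Hence, for $t\ge1$,
$$\pm H^t\preceq D^t,\qquad \int_0^{\tau_1}\|D^t\|\,d\tau\le\int_0^{\tau_1}\mathrm{Tr}\,D^t\,d\tau\le\frac{\mathrm{Tr}\,\Sigma}{\Delta}. \tag{10}$$

Fix $\delta,K>0$. Let $\mathcal K$ be the compact set of pairs $(S,D)$ in which $S$ is a fixed point and, with $H=[J,S]$,
$$\|H\|\ge\delta,\qquad \pm H\preceq D,\qquad \|D\|\le K .$$
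For such a pair, $\ker D\subset\ker H$. So $D\succeq c|H|$ for some $c>0$, and Lemma 1 gives $\|\mathcal L_S^nD\|\to\infty$. The sequence $\|\mathcal L_S^nD\|^2$ is convex in $n$, so once it exceeds $K^2$ it stays above $K^2$. By compactness, a single $n$ gives $\|\mathcal L_S^nD\|>K$ on all of $\mathcal K$.

For each $\tau$, the three inequalities
$$\|H^t\|\ge\delta,\qquad \|D^t\|\le K,\qquad \|D^{t+n}\|\le K$$
hold together for only finitely many $t$. Otherwise a subsequence of $(S^t,D^t)$ would converge to a pair in $\mathcal K$ with $\|\mathcal L_S^nD\|\le K$. Dominated convergence, Markov's inequality and (10) now give
$$\limsup_{t\to\infty}\ \mathrm{Leb}\{\tau:\|H^t\|\ge\delta\}\le\frac{2\,\mathrm{Tr}\,\Sigma}{\Delta K}.$$
Let $K\to\infty$.

*Proof of (iii).* Let $e_1,e_2$ be unit eigenvectors for the extreme eigenvalues $q_1>q_2$ of $Q$. By (9), $H=e_1e_2^\top+e_2e_1^\top$ satisfies $\mathcal L_SH=H$. For this $H$, the difference in (7) equals $\mathbb E(C_{11}-C_{22})^2/\Delta$. Since $\mathbb EC=\Sigma-Q$ and $\Sigma$ is scalar, this is at least $(q_1-q_2)^2/\Delta$. Divide by $\|H\|^2=2$. ∎

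Connectedness cannot be dropped. Take two independent copies of a centered scalar prior that has stable fixed points $0$ and $s>0$. Then $C$ is diagonal, and $\mathrm{diag}(s,0)$ is stable by Cauchy-Schwarz. It is not invariant under exchanging the two coordinates.

### B. Mismatched priors

Bayes-optimality cannot be dropped either, even at very low noise.

**Theorem 2.** *Let $P_0$ be (2), with $r\ge2$ and $0<\rho\le1$. For every sufficiently small $\Delta$, there are a rotationally invariant prior $P$ and numbers $q,m>0$ such that*
$$\{(Q,M)=(q\,vv^\top,\ m\,vw^\top):\ |v|=|w|=1\}$$
*consists of fixed points of (3) and attracts a neighborhood of itself.*

*Proof.* Let $P$ put mass $1-p$ at the origin and spread mass $p$ uniformly on the sphere of radius $R$. Write $f_1$ for the function $f$ when $R=1$. For a constant $\lambda$ chosen below, set
$$R^2=\lambda\Delta/\rho,\qquad \epsilon=R^4/\Delta,\qquad \tilde Q=Q/R^2,\qquad G=RM/\Delta .$$
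Then (3) becomes
$$\tilde Q'=\mathbb E[f_1f_1^\top],\qquad G'=\frac\lambda\rho\,\mathbb E[f_1x^\top],\qquad f_1=f_1\big(\epsilon\tilde Q,\ Gx+(\epsilon\tilde Q)^{1/2}z\big). \tag{11}$$
All derivatives of $f_1$ are bounded. By Gaussian integration by parts, the map (11) is $C^1$ in $(\epsilon,\tilde Q,G)$ for $\epsilon\ge0$ and $\tilde Q\succeq0$. Also $\epsilon\to0$ as $\Delta\to0$.

We first take $\epsilon=0$, where the map does not depend on $\tilde Q$. For a unit vector $v$,
$$f_1(0,hv)=\eta(h)v,\qquad \eta(h)=\frac{p\kappa'(h)}{1-p+p\kappa(h)},$$
where $\kappa$ is the moment generating function of one coordinate of a uniform unit vector. Let $g\sim\mathcal N(0,1)$ and choose
$$\gamma=\frac{\log(1/p)}{\theta},\qquad \lambda=\frac{\gamma}{\mathbb E[g\,\eta(\gamma g)]},$$
with $\theta>0$ still free. Then $G=\gamma e_1e_1^\top$ is fixed, with $\tilde Q$ a positive multiple of $e_1e_1^\top$.

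The Jacobian of $f_1(0,\cdot)$ at $he_1$ is $\mathrm{diag}(\eta'(h),\eta(h)/h,\dots,\eta(h)/h)$. So the linearized map multiplies each entry $G_{ij}$ by a nonnegative number. Integration by parts shows that this number is $1$ when exactly one of $i,j$ equals $1$. For $i=j=1$ and for $i,j\ge2$ it is, respectively,
$$\mu_\parallel=\frac{\mathbb E[(g^3-2g)\,\eta(\gamma g)]}{\mathbb E[g\,\eta(\gamma g)]},\qquad \mu_\perp=\frac{\mathbb E[\eta(\gamma g)/g]}{\mathbb E[g\,\eta(\gamma g)]}.$$

As $h\to\infty$, $\log\kappa(h)\sim h$ and $\kappa'(h)/\kappa(h)\to1$. Hence $\eta(\gamma g)\to\mathrm{sign}(g)\mathbf 1\{|g|>\theta\}$ almost surely as $p\to0$. The bounds $|\eta|\le1$ and $|\kappa'(h)|\le|h|e^{|h|}$ keep $\eta(\gamma g)/g$ uniformly bounded. Therefore
$$\mu_\parallel\to\theta^2,\qquad \mu_\perp\to\frac{\int_\theta^\infty g^{-1}\varphi(g)\,dg}{\int_\theta^\infty g\,\varphi(g)\,dg}.$$
The second limit is below one at $\theta=1$. We can thus fix $\theta$ slightly below one, and then $p$ small, so that $\mu_\parallel,\mu_\perp<1$.

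Now let $\epsilon>0$ be small. Pairs of multiples of $e_1e_1^\top$ are preserved by (11). On this two-dimensional set the eigenvalues at $\epsilon=0$ are $0$ and $\mu_\parallel$. So the fixed point persists, by the implicit function theorem.

Its orbit under $(\tilde Q,G)\mapsto(O\tilde QO^\top,OGO')$, with $O,O'$ orthogonal, is a compact manifold of fixed points of dimension $2(r-1)$. The tangent space accounts for all eigenvalues of the Jacobian near one. By continuity, the others have modulus below one. Powers of the Jacobian therefore converge to a projection onto the tangent space. By Taylor's formula and symmetry, a fixed iterate of (11) at least halves the distance to the orbit in a neighborhood of it. ∎

### C. Barriers of rotationally invariant priors

We return to the Bayes-optimal setting. Theorem 1 does not constrain unstable fixed points, and these determine the barrier.

**Theorem 3.** *If $P_0$ is rotationally invariant, $\mathbb E|x|^4<\infty$ and $\min\mathcal E<0$, then*
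$$\frac{B^{\rm iso}}{r}\le B\le B^{\rm iso}.$$

*Proof.* The upper bound is immediate. The potential depends only on the eigenvalues of $S$, so put $e(v)=\mathcal E(\mathrm{diag}\,v)$. By (6), $\partial_i\partial_je=-\frac12\mathbb E\,C_{ij}^2\le0$ for $i\ne j$. Integrating gives
$$e(v\vee w)+e(v\wedge w)\le e(v)+e(w), \tag{12}$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

The minimizers of $e$ on a cube $[0,s]^r$ are thus closed under $\vee$. They are also closed under permutations, so one of them is a constant vector. It follows that
$$s_0=\inf\{s:\mathcal E(sI)<0\}$$
is finite and that $e\ge0$ on $[0,s_0]^r$. Moreover $B^{\rm iso}=\mathcal E(\bar sI)$, where $\bar s$ maximizes $\mathcal E(sI)$ on $[0,s_0]$.

An escape path ends with $\lambda_{\max}>s_0$. So it contains a matrix whose vector of eigenvalues $v$ has largest entry $\bar s$. The coordinatewise maximum of the $r$ cyclic shifts of $v$ is $(\bar s,\dots,\bar s)$. Apply (12) $r-1$ times. Every coordinatewise minimum that appears lies in $[0,s_0]^r$, so its term can be dropped. This gives $\mathcal E(\bar sI)\le r\,e(v)$. ∎

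### D. The Gauss-Bernoulli case

Let $P_0$ be (2). Fix $a\in(0,1)$ and put
$$\Delta=\rho^{1+a},\qquad L=\log(1/\rho).$$
As $a$ varies, these curves sweep the region $\rho^2<\Delta<\rho$. We show the rank as a subscript. From now on, $o(1)$ refers to $\rho\to0$ and is uniform in $r$, and the constant $K$ may change from line to line.

**Theorem 4.** *There are $\rho_0,c_1,c_2>0$, depending only on $a$, such that the following hold for all $\rho<\rho_0$ and all $r\ge1$.*

*(i) We have $\min\mathcal E<0$ and*
$$B_r=B_1=(1+o(1))\frac{\Delta}{4a^2}.$$

*(ii) Escape paths of height $B_r$ exist. Each of them passes through a rank-one fixed point at which $\mathcal E=B_r$.*

*(iii) We have $c_1\min(r,L)\le B_r^{\rm iso}/B_r\le c_2\min(r,L)$. At fixed $r$, the ratio tends to $r$ as $\rho\to0$.*

The first equality in (i) is exact, so it survives the limit of large rank at fixed $\rho$. Part (iii) shows that Theorem 3 cannot be improved for any $r$.

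We need a bound on $\psi$ that does not depend on the rank. Write $\psi_\rho$ to display the density.

**Lemma 2.** *Let $0<\beta\le1$ and $0<\ell<1/\beta$. There is $K=K(\beta,\ell)$ such that, for every rank, every $\rho\in[0,1]$ and every $0\preceq S\preceq\ell I$,*
$$\psi_\rho(S)\le K\rho^{1+\beta}\|S\|^2e^{K\|S\|^2}.$$

*Proof.* Let $\Lambda$ be the density of $\mathcal N(0,I+S)$ relative to $\mathcal N(0,I)$, and take expectations under the latter law. Then
$$\psi_\rho(S)=\mathbb E\,k(\rho(\Lambda-1)),\qquad k(y)=(1+y)\log(1+y)-y .$$
Put $\omega(y)=\min(y^2,|y|^{1+\beta})$. For $y\ge-1$,
$$k(y)\le K\omega(y),\qquad \omega(\rho y)\le\rho^{1+\beta}\omega(y),\qquad \omega(y)\le K\big[(1+y)^{1+\beta}-1-(1+\beta)y\big].$$
The first and last inequalities follow by comparing the two sides at $0$ and at infinity. Hence $\psi_\rho(S)\le K\rho^{1+\beta}(\mathbb E\Lambda^{1+\beta}-1)$.

In terms of the eigenvalues $s_i$ of $S$, a Gaussian integral gives
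$$\log\mathbb E\Lambda^{1+\beta}=-\frac12\sum_i\big[\beta\log(1+s_i)+\log(1-\beta s_i)\big].$$
The linear terms cancel, so this is at most $K\|S\|^2$. ∎

*Proof of Theorem 4.*

*Step 1: rank one.* At rank one with $S=s>0$, let $\pi_s=\mathbb P(x\ne0\mid u)$. Given $x\ne0$, write $u=\sqrt{1+s}\,g$ with $g$ standard normal. Then
$$\frac{\pi_s}{1-\pi_s}=e^{s(g^2-\zeta^2)/2},\qquad \zeta^2=\frac2s\log\frac{(1-\rho)\sqrt{1+s}}{\rho}. \tag{13}$$
The posterior mean is $\pi_s\sqrt s\,u/(1+s)$, and $\pi_s\ge\frac12$ for $|g|\ge\zeta$. Thus
$$F(s)=\frac{\rho s}{1+s}\,\mathbb E_g[g^2\pi_s]\ge\frac{\rho s}{1+s}\,\zeta\varphi(\zeta). \tag{14}$$

At fixed $s$, the right side of (14) is $\rho^{1+1/s+o(1)}$. Since $\psi'=F/2$ and $F$ is nondecreasing, $\psi_\rho(s)/\Delta\to\infty$ for every fixed $s>1/a$. So $\mathcal E_1(s)<0$ for such $s$ once $\rho$ is small.

For any $\ell<1/a$, apply Lemma 2 with $\beta\in(a,1]$ and $\beta\ell<1$. It gives $\mathcal E_1(s)=(1-o(1))\Delta s^2/4$ uniformly on $[0,\ell]$.

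Define $s_0$ and $\bar s$ at rank one as in Section III-C. The last two estimates, together with $\mathcal E_1(s)\le\Delta s^2/4$, imply
$$s_0\to\frac1a,\qquad \bar s\to\frac1a,\qquad B_1=(1+o(1))\frac{\Delta}{4a^2},\qquad \psi_\rho(\bar s)=o(\Delta). \tag{15}$$
The point $\bar s$ is an interior maximum, so $F(\bar s)=\Delta\bar s$.

At rank $r$, for a unit vector $v$, we have $\mathcal E_r(s\,vv^\top)=\mathcal E_1(s)$ and $F(s\,vv^\top)=F(s)\,vv^\top$. Hence $\bar s\,vv^\top$ is a fixed point, and there is an escape path of height $B_1$.

*Step 2: the other components gain little.* Fix $R\in(1/a,\sqrt2/a)$, and $\beta\in(a,1]$ with $\beta R<\sqrt2$. We claim that
$$\mathbb E\,\pi_s^{1+\beta}\le K\Delta/L\qquad\text{for }0\le s\le\bar s. \tag{16}$$
A smaller $s$ gives a degraded channel. By Jensen's inequality it suffices to treat $s=\bar s$.

By (15), $\beta\bar s-1$ is bounded below by a positive constant. For $0\le g\le\zeta$,
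$$\varphi(g)\,e^{\beta\bar s(g^2-\zeta^2)/2}\le\varphi(\zeta)\,e^{-(\beta\bar s-1)\zeta(\zeta-g)/2}.$$
Together with (13) and $\bar\Phi(\zeta)\le\varphi(\zeta)/\zeta$, this yields
$$\mathbb E\,\pi_{\bar s}^{1+\beta}=\rho\,\mathbb E_g\,\pi_{\bar s}^{\beta}\le K\rho\,\varphi(\zeta)/\zeta .$$
The fixed point equation and (14) give $\rho\zeta\varphi(\zeta)\le(1+\bar s)\Delta$. Since $\zeta^2\sim2aL$, the claim (16) follows.

*Step 3: every escape path.* Consider
$$\mathcal D=\{S\succeq0:\ \lambda_{\max}(S)\le\bar s,\ \|S\|\le R\}.$$
For $S\in\mathcal D$, let $s$ be its largest eigenvalue and $w$ the vector of the others. Every entry of $w$ is at most $R/\sqrt2$.

Work in an eigenbasis of $S$. Given $u_1$, the remaining coordinates of $u$ follow the Gauss-Bernoulli channel with density $\pi_s$. The chain rule for relative entropy, Lemma 2 and (16) give
$$\psi_\rho(S)=\psi_\rho(s)+\mathbb E\,\psi_{\pi_s}(\mathrm{diag}\,w)\le\psi_\rho(s)+\frac{K\Delta}{L}|w|^2,$$
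with $K$ independent of $r$. Thus, on $\mathcal D$,
$$\mathcal E_r(S)\ge\mathcal E_1(s)+(1-o(1))\frac\Delta4|w|^2\ge0. \tag{17}$$

Every escape path must therefore leave $\mathcal D$. It does so at a point of $\mathcal D$ where $\|S\|=R$ or $s=\bar s$.

- If $\|S\|=R$, then (15) and (17) give $\mathcal E_r(S)\ge\Delta R^2/4-o(\Delta)>B_1$.
- If $s=\bar s$, then (17) gives $\mathcal E_r(S)\ge B_1$, with equality only for $w=0$.

This proves (i) and (ii).

*Step 4: the scalar barrier.* Fix $\ell<1/a$ and $\beta\in(a,1]$ with $\beta\ell<1$. Put $c=(\beta-a)/(2K)$, with $K$ from Lemma 2. If $s\le\ell$ and $rs^2\le cL$, the lemma gives
$$\psi_\rho(sI)\le K\rho^{(\beta-a)/2}\Delta\,rs^2 .$$
Hence
$$B_r^{\rm iso}\ge(1-o(1))\frac\Delta4\min(r\ell^2,\,cL).$$
This proves the lower bound in (iii). At fixed $r$, letting $\ell\uparrow1/a$ and using Theorem 3 shows that the ratio tends to $r$.

Theorem 3 also gives the upper bound in (iii) when $r\le16L$. For $r>16L$, choose $s<1$ with $rs^2=16L$. The indicator of $x\ne0$ has entropy at most $\rho(L+1)$, and $s-\log(1+s)\ge s^2/4$. So
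$$\psi_\rho(sI)=\frac{\rho r}{2}\big(s-\log(1+s)\big)-I(\mathbf 1\{x\ne0\};u)\ge\rho(L-1)>4\Delta L .$$
Thus $\mathcal E_r(sI)<0$, and $B_r^{\rm iso}\le\Delta rs^2/4=4\Delta L$. ∎

### E. Recovery from a single component

The rank-one saddle suggests seeding one component and letting it reveal the common support. The next theorem confirms that this works for the model (1).

**Theorem 5.** *Fix $a\in(0,1)$ and $\varepsilon>0$. There is $\rho_1(a,\varepsilon)>0$ with the following property. For the prior (2) with $\rho<\rho_1$, $\Delta=\rho^{1+a}$ and any fixed $r$, an algorithm using $O(e^{4NB_r})$ arithmetic operations returns a matrix $\hat Z$ such that*
$$\|\hat Z-Z_0\|\le\varepsilon\|Z_0\|,\qquad Z_0=X^\top X/\sqrt N,$$
*with probability tending to one as $N\to\infty$.*

By Theorem 4, the rate $4B_r$ is below $B_r^{\rm iso}$ for each $r\ge5$ once $\rho$ is small. The ratio $B_r^{\rm iso}/(4B_r)$ is of order $\min(r,L)$.

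*Proof.* Since $a<1$, we can choose $b\in(0,a)$ with $(1+a)/(2b^2)<1/a^2$. Put
$$T=\sqrt{2bL},\qquad p=\frac{\Delta}{2b^2L},\qquad \theta=\sqrt{2(1+b)L},\qquad u_j(U)=\frac{\sum_{i\in U}Y_{ij}}{\sqrt{\Delta|U|}} .$$
For every set $U_1$ of $\lceil pN\rceil$ indices, form
$$U_2=\{j\notin U_1:\ u_j(U_1)>\theta\},\qquad U_3=\{j\notin U_1\cup U_2:\ |u_j(U_2)|>2\sqrt L\}.$$
Discard the seed if $U_2$ is empty or $|U_3|>2\rho N$. Consider the symmetric matrices of rank at most $r$ that are supported on $U_3\times U_3$ for some remaining seed. Return the one closest to $Y$.

Each seed costs one eigendecomposition. There are at most $e^{Np\log(e/p)+o(N)}$ seeds, and
$$p\log(e/p)=(1+o(1))\frac{(1+a)\Delta}{2b^2}<4B_r .$$
This proves the time bound. All statements below hold with probability tending to one as $N\to\infty$.

We first exhibit a good seed. The event $x_{i1}\in[T,T+1]$ has probability $\rho^{1+b+o(1)}\gg p$. Let $U_1$ consist of the first $\lceil pN\rceil$ such indices. Given $X$, for $j\notin U_1$,
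$$u_j(U_1)=\langle w,x_j\rangle+z_j,\qquad w=\frac{\sum_{i\in U_1}x_i}{\sqrt{N\Delta|U_1|}},$$
with independent standard normal $z_j$. As $N\to\infty$, $w\to\sqrt\sigma\,e_1$, where $\sigma=(1+o(1))/b$.

Removing $U_1$ changes the two averages below by $O(pT)$. So the law of large numbers gives
$$\frac{|U_2|}{N}=(1-\rho)\bar\Phi(\theta)+\rho\,\bar\Phi\Big(\frac{\theta}{\sqrt{1+\sigma}}\Big)+O(pT),$$
$$\frac1N\sum_{j\in U_2}x_{j1}=\rho\sqrt{\frac{\sigma}{1+\sigma}}\ \varphi\Big(\frac{\theta}{\sqrt{1+\sigma}}\Big)+O(pT).$$
Both equal $\rho^{1+b+o(1)}$. Hence $w'=\sum_{j\in U_2}x_j/\sqrt{N\Delta|U_2|}$ satisfies $|w'|^2\ge\rho^{b-a+o(1)}$.

The set $U_2$ depends only on $X$ and on the rows of $W$ indexed by $U_1$. For $j\notin U_1\cup U_2$ we therefore have $u_j(U_2)=\langle w',x_j\rangle+z_j'$, with fresh independent standard normal $z'_j$. It follows that $U_3$ contains at most $2\rho^2N$ zero columns, so the seed is not discarded.

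A nonzero column is missed only if $j\in U_1\cup U_2$, or $|z_j'|>2\sqrt L$, or $|\langle w',x_j\rangle|\le4\sqrt L$. By the uniform law of large numbers for slabs, the last case concerns a fraction $O(\sqrt L/|w'|)$ of the support. In total, $U_3$ misses at most a fraction $\delta=o(1)$ of the support.

Let $Z_1$ be the restriction of $Z_0$ to $U_3\times U_3$. Since $XX^\top/N\to\rho I$, we have $\|Z_0\|^2/N\to r\rho^2$. A nonzero column has fourth moment at most $3r^2$, so Cauchy-Schwarz gives
$$\|Z_1-Z_0\|^2\le4\rho\sum_{j\notin U_3}|x_j|^2\le K\sqrt\delta\,\|Z_0\|^2 .$$

By Gaussian concentration and a union bound, every principal submatrix of $W$ of size at most $4\rho N$ has operator norm at most $K\sqrt{\Delta\rho LN}$. The matrix $\hat Z-Z_1$ is supported on such a submatrix and has rank at most $2r$. From $\|Y-\hat Z\|\le\|Y-Z_1\|$ we obtain
$$\|\hat Z-Z_0\|^2\le\|Z_1-Z_0\|^2+2\langle W,\hat Z-Z_1\rangle\le K\sqrt\delta\,\|Z_0\|^2+K\sqrt{\rho^aL}\,\|Z_0\|\,\|\hat Z-Z_1\| .$$
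The constants do not depend on $r$. The triangle inequality now gives $\|\hat Z-Z_0\|=o(1)\|Z_0\|$. ∎

## IV. Conclusions

In Bayes-optimal estimation with a rotationally invariant prior of finite fourth moment, the scalar reduction of [1] finds every stable fixed point and every local minimum of the potential. This fails for mismatched priors, and it does not extend to discrete symmetries.

For the barrier, the reduction is correct up to a factor $r$, and no better bound holds. For the Gauss-Bernoulli prior at small density with $\Delta=\rho^{1+a}$, the barrier is exactly the rank-one barrier. Its apparent growth with $r$ comes from the scalar assumption.

Two questions remain open. The first is to find all $(\rho,\Delta,r)$ for which the lowest saddle is scalar. The second is whether a lower bound on the running time, within some broad class of algorithms, matches the rate of Theorem 5 up to a constant.
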